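# The Cost–Time Frontier of Zeroth-order Stochastic Optimization over Distributed Processing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study stochastic convex optimization over a network in which every link has a cost per message and a delay, and each of $n$ nodes sees only noisy values of its own loss. On every such network we determine, up to polylogarithmic factors, which pairs of total cost and communication time suffice for accuracy $\epsilon$. The answer is a covering condition on the network. One method, called Nested Sampled Trees (NEST), attains the entire frontier with a nearly optimal number of function values. The converse holds in high dimension for arbitrary randomized algorithms, even with exact gradients and messages of unlimited length. The results cover convex and strongly convex losses, with or without Lipschitz gradients. They imply that messages and rounds can be nearly minimized together on every unweighted graph. On a $d$-dimensional grid with $d\ge2$, general convex losses need $\tilde\Theta(n+\sqrt n/\epsilon)$ messages and $\tilde\Theta(n^{1/d}/\epsilon)$ rounds. In a wireless sensor field the two resources conflict, and we compute the trade-off.**

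## I. Introduction

A network that minimizes an average of private losses spends three resources: it evaluates the losses, it pays for messages, and it waits for them. The last two can conflict, since a cheap route may be slow.

The work [1] considers zeroth-order stochastic optimization on a graph whose weights are communication costs. Its algorithm, DS-ADMM, can first discard all links outside a minimum spanning tree. This makes each iteration cheaper, but the tree may be deep and all its links are still used in every iteration. This leaves open the question behind that step: *on a given network and with a given deadline, what is the least total cost of solving the problem?*

We answer it for the four function types of [1]. Each type has a difficulty $K$ and an exponent $\gamma$, shown in Table I. Up to polylogarithmic factors, cost $C$ and time $T$ suffice if and only if the following holds.

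> For all $m$ and $J$, there are $J$ hubs such that all but a fraction $((m-1)\sqrt J/K)^\gamma$ of the nodes can reach a hub along a path of cost at most $C/(mJ)$ and delay at most $T/m$.

| Function Type | $K$ | $\gamma$ | Function Values |
|---|---|---|---|
| Convex | $\beta R/\epsilon$ | 1 | $\tilde O(k\beta^2R^2/\epsilon^2)$ |
| Convex & SC | $\beta/\sqrt{\sigma\epsilon}$ | 1 | $\tilde O(k\beta^2/(\sigma\epsilon))$ |
| Convex & LG | $R\sqrt{L/\epsilon}$ | 2 | $\tilde O(k\beta^2R^2/\epsilon^2)$ |
| Convex & LG & SC | $\sqrt{L/\sigma}$ | 2 | $\tilde O(k\beta^2/(\sigma\epsilon))$ |

TABLE I: Parameters for $\beta$-Lipschitz losses on a set of diameter $R$ in $\mathbb R^k$. "SC" means $\sigma$-strongly convex and "LG" means $L$-Lipschitz gradients. The last column is the total used by NEST over all nodes.

Our contributions are as follows:

- Whenever the condition holds, NEST has cost $\tilde O(C)$ and time $\tilde O(T)$. Its messages contain at most two vectors.
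- Every algorithm must satisfy the condition, up to a factor $O(\log n)$ in $C$ and $T$.
- If the cost of each link equals its delay, there is no trade-off. One run is nearly optimal in cost, time and function values.

Section II gives the model and two applications, and Section III describes NEST. Section IV proves convergence, and Section V determines the frontier. Section VI evaluates it for the applications, and Section VII concludes.

### A. Related Works

Most of the literature minimizes rounds. Two nodes need about $K$ exchanges [3]. The methods in [10], [15], [16] have this dependence on $K$ over networks, and [6] gives a zeroth-order version. Every node communicates in every iteration of these methods, so their guarantees require at least order $nK$ messages. The lower bounds in [15], [16] do not count messages.

Messages are counted for accelerated gossip in [12] and for token methods in [9]. Those bounds are also at least of order $nK$. Multi-rate and hierarchical primal-dual methods for unequal links appear in [13], [20]. The work [18] treats time under bandwidth constraints for nonconvex problems.

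The closest results concern finite sums, which correspond to a star network. For smooth losses, mini-batch Katyusha [2] uses $\tilde O(K)$ iterations and $\tilde O(n+\sqrt nK)$ component queries, and [19] proves matching query lower bounds. We know of no earlier characterization of cost and time together on general networks. For spanning tree computation, simultaneous optimality in messages and rounds was obtained in [14].

We borrow several tools. NEST applies the snapshot momentum of [2] at all dyadic time scales, with a nested estimator of the kind introduced in [21] for nonconvex problems. Proximal terms at several time scales appear in [20]. The local estimators come from [4], [17]. Our hard instances adapt the paired chains of [19]. The network arguments use ball growing [5], merging in stages [11], and a metric that mixes cost with delay [8].

### B. Notation

The norm $\|\cdot\|$ is Euclidean and $\pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $a_+=\max\{a,0\}$. The mass of a set $S$ of nodes is $\mu(S)=|S|/n$. We put $\Lambda=\log_2(2n\beta R/\epsilon)$, and a tilde hides powers of $\Lambda$. Outside Section VI, constants in $O(\cdot)$ are absolute.

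## II. Problem Setup and Applications

The problem is

$$\min_{x\in\mathcal X} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x;\xi_i)].\tag{1}$$

Let $x^*$ be a minimizer and $\Delta(x)=f(x)-f(x^*)$. One query at node $i$ returns the values of $F_i(\cdot;\xi_i)$ at two chosen points, for a fresh sample $\xi_i$.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^k$ is convex and compact, with diameter at most $R$. Queries lie in the set $\mathcal X^+$ of points within distance $R/2$ of $\mathcal X$. Each $F_i(\cdot;\xi_i)$ is convex on $\mathbb R^k$ and $\beta(\xi_i)$-Lipschitz on $\mathcal X^+$, where $\mathbb E\beta(\xi_i)^2\le\beta^2$.*

Assumption 1 always holds. The four types arise by adding neither, one or both of the following.

**Assumption 2 (SC).** *Each $f_i$ is $\sigma$-strongly convex, where $2\sigma R\le\beta$ and $\epsilon\le\sigma R^2$.*

**Assumption 3 (LG).** *Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^k$, where $2\sigma\le L\le\beta/(2R)$.*

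Put $\rho=\sqrt{\epsilon/\sigma}$ under SC. Otherwise put $\rho=R$ and $\sigma=0$. Then $K=\beta\rho/\epsilon$ if $\gamma=1$, and $K=\rho\sqrt{L/\epsilon}$ if $\gamma=2$. In all cases $\rho\le R$ and $K\le\beta R/\epsilon$. We assume $K\ge2^{11}$ and $n\ge2$.

The network is a connected undirected graph $G=(V,E)$. Link $e$ has a cost $w_e>0$ and an integer delay $\tau_e\ge1$. The setting of [1] corresponds to $\tau_e=1$. Nodes know the network and the parameters, and they share a clock and a random seed.

In each round $0,1,2,\dots$, a node may compute, make queries, and send a message on each incident link. A message on $e$ costs $w_e$ and arrives $\tau_e$ rounds later. Every node $i$ eventually outputs some $\hat x_i\in\mathcal X$. The *cost* of a run is the sum of its message costs, and its *time* is the round of the last output. Thus local work is measured by queries and does not count as time.

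**Definition 1.** *A pair $(C,T)$ of positive numbers is* achievable *if some algorithm has the following properties in every dimension $k$ and on every instance of the given type. It satisfies $\mathbb E\Delta(\hat x_i)\le\epsilon$ for all $i$. Its expected cost is at most $C$, its expected time is at most $T$, and its expected number of queries is at most some $q(k)=e^{o(k)}$.*

**Definition 2.** *The* hub condition *$\mathcal H(C,T)$ holds if, for all $m,J\in\{1,2,4,\dots\}$, there is a set of at most $J$ hubs and a set $U_{m,J}$ with*

$$\mu(U_{m,J})\le\big((m-1)\sqrt J/K\big)^\gamma$$

*such that every node outside $U_{m,J}$ has a path to a hub with cost at most $C/(mJ)$ and delay at most $T/m$.*

For $m=1$ no node may be left out. This is the only place where the whole network must be spanned.

We keep two applications in mind. In a data center with identical links, $w_e=\tau_e=1$, so cost and time count messages and rounds. In a wireless sensor field, any two sensors can communicate in one round, at an energy equal to their squared distance. Relaying then saves energy and loses time.

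## III. Algorithm Design: NEST

A root node $o$ runs an accelerated gradient method. Once every $2^l$ iterations it polls about $4^l$ random nodes, over a tree built for that sample. Small samples are polled often and need fast trees. Large samples are polled rarely and can use slow, cheap trees.

Each node has a weight $\omega_i\in[1/K,1]$. Under LG all weights equal $1$. Otherwise, nodes that are hard to reach will receive smaller weights. Define

$$\Xi=\frac1n\sum_i\frac1{\omega_i},\qquad \theta=\frac1{12K\sqrt\Xi},\qquad \eta=\frac{\theta\rho^2}{\epsilon},\qquad \zeta=\frac{\epsilon}{36R\,\Xi}.$$

Let $H$ be the least positive integer with $2^H\ge32(H+1)/\theta$, and put

$$N=2^H,\quad s=\sum_{l=0}^H2^{-l},\quad j_*=\Big\lceil\log_2\frac{8\beta^2}{\zeta^2}\Big\rceil,\quad B^2=132j_*\beta^2,\quad Q=\frac{144(H+1)\eta B^2}{\epsilon}.$$

**Local estimators.** Let $u=\epsilon/(16\beta)$, and let $\tilde f_i(x)$ be the average of $f_i$ over the ball of radius $u$ around $x$. A *gradient sample* at $x$ is the mean of $k$ independent copies of

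$$\frac{k}{2u}\big(F_i(x+ue;\xi_i)-F_i(x-ue;\xi_i)\big)e,\tag{2}$$

where $e$ is uniform on the unit sphere. Under LG, let $\hat L=L$ and $\phi_i=\tilde f_i$, and let $\hat g_i(x)$ be one gradient sample.

Without LG, let $\hat L=8\Xi\beta^2/\epsilon$ and $L_i=\omega_i\hat L$, and use the Moreau envelope

$$\phi_i(x)=\min_{a\in\mathcal X}\Big\{\tilde f_i(a)+\frac{L_i}2\|a-x\|^2\Big\}.\tag{3}$$

To estimate its gradient, start from $a_1=x$ and iterate

$$a_{r+1}=\pi_{\mathcal X}\Big\{a_r-\frac{g_r+L_i(a_r-x)}{L_ir}\Big\},$$

where $g_r$ is a gradient sample at $a_r$. Write $h_j=L_i(x-a_{2^j+1})$. Draw $j\ge1$ with probability $2^{-j}$. Return $\hat g_i(x)=h_0+2^j(h_j-h_{j-1})$ if $j\le j_*$, and $\hat g_i(x)=h_0$ otherwise. Only the iterates needed are computed.

**Blocks and polls.** For $0\le l\le H$, split $\{1,\dots,N\}$ into consecutive *level-$l$ blocks* of length $2^l$. Let $\bar x_l(t)$ and $\bar z_l(t)$ be the averages of the iterates $x(\cdot)$ and $z(\cdot)$ over the level-$l$ block preceding the one that contains $t$. In the first block both equal $x_0$. The reference points are $r_0=y(t)$ and $r_l=\bar x_l(t)$ for $l\ge1$.

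A *level-$l$ poll* has three steps.

1. Each node joins a sample $S$ independently with probability $p_i$. Here $p_i=\min\{1,4^l\omega_i/n\}$ if $l<H$, and $p_i=1$ if $l=H$. The shared seed makes $S$ known to all nodes.
2. The root sends $r_l$, and $r_{l+1}$ if $l<H$, down a tree containing $S$. Each $i\in S$ draws a Poisson number, with mean $2^lQ/(np_i)$, of independent copies of $\hat g_i(r_l)-\hat g_i(r_{l+1})$. For $l=H$ the second term is omitted.
3. The copies are summed up the tree. The result of the poll is their total divided by $2^lQ$.

**Algorithm 1** Nested Sampled Trees

1: Initialize $x_0\in\mathcal X$.
2: **for** $\lceil\log_{16}(2\beta R/\epsilon)\rceil$ epochs **do**
3: $\quad$ **for** $t=1,\dots,N$ **do**
4: $\qquad y(t)=\big(\theta\bar z_0(t)+\sum_l2^{-l}\bar x_l(t)\big)/(\theta+s)$.
5: $\qquad$ For each $l$ with a block starting at $t$, set $v_l$ to the result of a new level-$l$ poll.
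6: $\qquad z(t)=\pi_{\mathcal X}\big\{\big(\sum_l2^{-l}\bar z_l(t)-\eta\sum_lv_l\big)/s\big\}$.
7: $\qquad x(t)=\big(\theta z(t)+\sum_l2^{-l}\bar x_l(t)\big)/(\theta+s)$.
8: $\quad$ **end for**
9: $\quad x_0\leftarrow\frac1N\sum_tx(t)$.
10: **end for**
11: **Output:** send $x_0$ to all nodes over the tree of a level-$H$ poll.

The error of $v_l$ persists for $2^l$ iterations and becomes correlated with the iterates. The pull toward $\bar z_l$ in Step 6 absorbs this correlation. The pull toward $\bar x_l$ in Step 7 pays for the sampling variance. As a result, the losses of the different levels add instead of multiplying.

## IV. Convergence of NEST: A Preliminary Result

The results of this section do not depend on the root or the trees. Let $\phi=\frac1n\sum_i\phi_i$.

**Lemma 1.** *Each $\phi_i$ is convex with an $\omega_i\hat L$-Lipschitz gradient on $\mathbb R^k$, and $|\phi-f|\le\epsilon/16$ on $\mathcal X$. For $x\in\mathcal X$,*

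$$\|\mathbb E\hat g_i(x)-\nabla\phi_i(x)\|\le\zeta,\qquad \mathbb E\|\hat g_i(x)\|^2\le B^2,$$

*and $\hat g_i(x)$ uses at most $2k(j_*+1)$ function values in expectation.*

*Proof.* See Appendix A. □

**Theorem 1.** *The output of NEST satisfies $\mathbb E\Delta(x_0)\le\epsilon$. There are $O(\Lambda)$ epochs, each with $N=O(\Lambda K\sqrt\Xi)$ iterations. The expected total number of function values is $O(\Lambda^6k\beta^2\rho^2/\epsilon^2)$.*

*Proof.* See Appendix B. □

**Remark 1.** *For small $\epsilon/(\beta\rho)$, even one machine needs $\Omega(k\beta^2\rho^2/\epsilon^2)$ two-point queries for linear losses on a ball of diameter $\rho$ [7]. Adding $\frac\sigma2\|x\|^2$ changes such losses by at most $\epsilon/8$ on that ball. Giving all nodes the same distribution shows that the count in Theorem 1 is nearly optimal for all four types.*

## V. Cost and Time of NEST: Results for Every Network

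### A. Sufficiency of the Hub Condition

**Theorem 2.** *If $\mathcal H(C,T)$ holds, then the root, weights and trees can be chosen so that NEST has expected cost $O(\Lambda^5C)$ and expected time $O(\Lambda^5T)$.*

*Proof.* See Appendix C. □

### B. Necessity of the Hub Condition

**Theorem 3.** *If $(C,T)$ is achievable, then $\mathcal H(cC,cT)$ holds with $c=2^{21}\log_2(2n)$. This remains true if queries return exact values and subgradients of $f_i$.*

*Proof.* See Appendix D. □

Theorem 3 makes no linear-span assumption. Messages may have any content, and their timing may depend on the data. Its proof finds the hubs from $G$, $C$ and $T$ by shortest-path computations.

Theorems 1–3 together give our main result.

**Corollary 1.** *On every network, for each of the four types and every achievable pair $(C,T)$, NEST reaches accuracy $\epsilon$ at all nodes with expected cost $O(\Lambda^6C)$, expected time $O(\Lambda^6T)$, and $O(\Lambda^6k\beta^2\rho^2/\epsilon^2)$ expected function values.*

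Let $C_*$ and $T_*$ be the separate infima of $C$ and $T$ over achievable pairs.

**Corollary 2.** *If $w_e=\tau_e$ for all links, then one choice of root, weights and trees gives NEST expected cost $O(\Lambda^6C_*)$ and expected time $O(\Lambda^6T_*)$.*

*Proof.* Both infima are positive, by Theorem 3 with $m=J=1$. Take achievable pairs $(2C_*,T')$ and $(C',2T_*)$. For each $(m,J)$, Theorem 3 gives one hub set with radius $2cC_*/(mJ)$ and another with radius $2cT_*/m$. Since cost equals delay, the set with the smaller radius meets both bounds. Hence $\mathcal H(2cC_*,2cT_*)$ holds, and Theorem 2 applies. □

## VI. Results for the Two Applications

Let $n\ge16$. The hub condition is trivial if $J\ge n$ or $(m-1)\sqrt J\ge K$. So only $J<n$ matters, with either $m=1$ or $m\sqrt J\le2K$.

For necessity we use two choices of $(m,J)$:

- (i) $J=1$ and $K/8<m\le K/4$. One hub must cover three quarters of the nodes.
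- (ii) $n/8<J\le n/4$, with the largest $m$ satisfying $(m-1)\sqrt J\le K/2$. Some node that is not a hub must be covered, and $mJ=\Omega(n+\sqrt nK)$.

### A. Data Center Networks

Consider the $d$-dimensional grid with $w_e=\tau_e=1$ and fixed $d\ge2$. Evenly spaced hubs cover all nodes within distance $O((n/J)^{1/d})$. Thus the hub condition holds with

$$C=O(n+\sqrt nK),\qquad T=O(n^{1/d}K).$$

Choices (ii) and (i) show that both orders are necessary for the condition. So NEST is nearly optimal in messages and in rounds. A method that aggregates over a spanning tree in each of $K$ iterations uses order $nK$ messages and is no faster, up to logarithmic factors.

### B. Wireless Sensor Fields

Place the nodes on a square lattice of spacing $n^{-1/2}$. Let $G$ be complete, with $\tau_e=1$ and $w_e$ the squared length of $e$. The cheapest path with at most $h$ hops between nodes at distance $r$ costs $\Theta(r^2/h+r/\sqrt n)$.

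Evenly spaced hubs give $r=O(J^{-1/2})$. For $T\ge K$ and $h=\lceil T/m\rceil=O(T/m)$, the required cost is of order

$$mJ\Big(\frac{m}{JT}+\frac1{\sqrt{Jn}}\Big)=\frac{m^2}{T}+\frac{m\sqrt J}{\sqrt n}.$$

Together with choices (i) and (ii), this shows that up to polylogarithmic factors the achievable region is

$$T\ge K,\qquad C\ge1+\frac K{\sqrt n}+\frac{K^2}T.$$

For $K\ge\sqrt n$, energy times time is therefore $\tilde\Theta(K^2)$ along the frontier from $T=K$ to $T=\sqrt nK$. Aggregating $K$ times over a minimum spanning tree uses energy of order $K$ and time at least of order $\sqrt nK$. Its product is larger by a factor of about $\sqrt n$.

## VII. Conclusion

A single covering condition determines the cost–time frontier of distributed convex optimization on every network, up to polylogarithmic factors. Noisy function values and short messages suffice to attain it. A tree spanning the whole network is needed only in the rare polls that involve every node.

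The method assumes a known network and a shared seed, and we have not optimized its logarithmic factors. The converse concerns high dimension. The frontier in fixed dimension remains open, as does the frontier when local queries also take time.

## Appendix

### A. Proof of Lemma 1

The function $\tilde f_i$ is convex and differentiable. On $\mathcal X$ it satisfies $f_i\le\tilde f_i\le f_i+\epsilon/16$ and $\|\nabla\tilde f_i\|\le\beta$. The vector (2) has mean $\nabla\tilde f_i(x)$ [17].

As a function of $e$, the quotient $(F_i(x+ue;\xi_i)-F_i(x-ue;\xi_i))/(2u)$ is odd and $\beta(\xi_i)$-Lipschitz. For $k\ge2$, the Poincaré inequality on the sphere bounds its second moment by $\beta(\xi_i)^2/(k-1)$. So (2) has second moment at most $2k\beta^2$, which is also clear for $k=1$. A gradient sample therefore has second moment at most $3\beta^2$. This proves the LG case, since averaging preserves the Lipschitz constant of the gradient.

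Without LG, let $a^*$ be the minimizer in (3). The envelope is convex, and its gradient $L_i(x-a^*)$ is $L_i$-Lipschitz. For $x\in\mathcal X$, optimality of $a^*$ gives $\|\nabla\phi_i(x)\|\le\beta$, and Lipschitz continuity gives

$$\tilde f_i(x)-\frac{\beta^2}{2L_i}\le\phi_i(x)\le\tilde f_i(x).$$

The average of $\beta^2/(2L_i)$ is $\epsilon/16$, so $|\phi-f|\le\epsilon/16$.

Put $g^*=\nabla\tilde f_i(a^*)$. The point $a^*$ is fixed by the update when $g_r$ is replaced with $g^*$. Hence

$$r\|a_{r+1}-a^*\|\le\|(r-1)(a_r-a^*)-(g_r-g^*)/L_i\|.$$

After squaring, the cross term has nonpositive mean because gradients are monotone. Also $\mathbb E\|g_r-g^*\|^2\le8\beta^2$. Induction gives $\mathbb E\|a_{r+1}-a^*\|^2\le8\beta^2/(L_i^2r)$, and therefore

$$\mathbb E\|h_j-\nabla\phi_i(x)\|^2\le8\beta^22^{-j}.$$

Since $\mathbb E\hat g_i(x)=\mathbb Eh_{j_*}$, the bias is at most $\zeta$. Moreover,

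$$\mathbb E\|\hat g_i(x)\|^2\le2\mathbb E\|h_0\|^2+2\sum_{j=1}^{j_*}2^j\mathbb E\|h_j-h_{j-1}\|^2\le(36+96j_*)\beta^2\le B^2.$$

The expected number of gradient samples is at most $j_*+1$. □

### B. Proof of Theorem 1

Consider one epoch and condition on its starting point $x_0$. All iterates lie in $\mathcal X$. The parameters satisfy

$$18\hat L\theta\eta\le1.\tag{4}$$

Put $\Phi(x)=\phi(x)-\phi(x^*)$. By Lemma 1, $|\Phi-\Delta|\le\epsilon/8$ on $\mathcal X$. Define

$$D_i(a,y)=\phi_i(a)-\phi_i(y)-\langle\nabla\phi_i(y),a-y\rangle,\qquad D=\frac1n\sum_iD_i,$$

$$\mathcal D=\sum_{t,l}2^{-l}D(\bar x_l(t),y(t)),\qquad \mathcal Z=\sum_{t,l}2^{-l}\|z(t)-\bar z_l(t)\|^2.$$

If $\psi$ is convex and $\psi\ge-c_0$ on $\mathcal X$, then Jensen's inequality on each block gives

$$\sum_t2^{-l}\big[\psi(\bar x_l(t))-\psi(x(t))\big]\le\psi(x_0)+c_0.\tag{5}$$

The same holds with $z$ in place of $x$.

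**Function values.** Write $g(t)=\nabla\phi(y(t))$. We have $x(t)-y(t)=\theta(z(t)-\bar z_0(t))/(\theta+s)$ and $s\ge1$. Smoothness, Step 7 and convexity give

$$\begin{aligned}(\theta+s)\Phi(x(t))&\le(\theta+s)\big[\Phi(y(t))+\langle g(t),x(t)-y(t)\rangle\big]+\tfrac{\hat L\theta^2}2\|z(t)-\bar z_0(t)\|^2\\&\le\theta\langle g(t),z(t)-x^*\rangle+\sum_l2^{-l}\big[\Phi(\bar x_l(t))-D(\bar x_l(t),y(t))\big]+\tfrac{\hat L\theta^2}2\|z(t)-\bar z_0(t)\|^2.\end{aligned}$$

Summing and applying (5), we obtain

$$\theta\sum_t\Phi(x(t))\le(H+1)\Big(\Phi(x_0)+\frac\epsilon8\Big)+\theta\sum_t\langle g(t),z(t)-x^*\rangle-\mathcal D+\frac{\hat L\theta^2}2\mathcal Z.\tag{6}$$

**Projection steps.** Let $v(t)=\sum_lv_l$ at iteration $t$. The optimality condition for Step 6 is

$$2\eta\langle v(t),z(t)-x^*\rangle\le\sum_l2^{-l}\big(\|\bar z_l(t)-x^*\|^2-\|z(t)-x^*\|^2-\|z(t)-\bar z_l(t)\|^2\big).$$

By (5),

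$$2\eta\sum_t\langle v(t),z(t)-x^*\rangle\le(H+1)\|x_0-x^*\|^2-\mathcal Z.\tag{7}$$

**Errors of the polls.** Let $e_l(t)$ be the conditional mean of the current $v_l$, given the history before its poll, minus $v_l$. Both $r_l$ and $r_{l+1}$ are constant on a level-$l$ block. The conditional means therefore telescope to the mean of $\frac1n\sum_i\hat g_i$ at $y(t)$. Thus $g(t)-v(t)$ differs from $\sum_le_l(t)$ by a vector of norm at most $\zeta$.

The point $\bar z_l(t)$ is determined before that poll. Hence

$$\mathbb E\langle e_l(t),z(t)-x^*\rangle=\mathbb E\langle e_l(t),z(t)-\bar z_l(t)\rangle\le\eta2^l\mathbb E\|e_l(t)\|^2+\frac{2^{-l}}{4\eta}\mathbb E\|z(t)-\bar z_l(t)\|^2.\tag{8}$$

Let $d_i$ be the mean of one copy drawn at node $i$. A copy has second moment at most $4B^2$. By the variance formula for a Poisson sum, the conditional variance of $v_l$ is at most

$$\frac{4B^2}{2^lQ}+\sum_i\frac{1-p_i}{n^2p_i}\|d_i\|^2.$$

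The sum vanishes for $l=H$. For $l<H$, its coefficients are at most $1/(4^ln\omega_i)$.

Convexity and smoothness give $\|\nabla\phi_i(a)-\nabla\phi_i(y)\|^2\le2\omega_i\hat LD_i(a,y)$. So, for every point $y$,

$$\|d_i\|^2\le6\omega_i\hat L\big[D_i(r_l,y)+D_i(r_{l+1},y)\big]+12\zeta^2.$$

This inequality is deterministic, so we may take $y=y(t)$ even though that point can depend on the poll. Using $D(r_0,y(t))=0$ and summing,

$$\sum_{t,l}2^l\mathbb E\|e_l(t)\|^2\le18\hat L\,\mathbb E\mathcal D+N\Big(\frac{4(H+1)B^2}Q+24\Xi\zeta^2\Big).\tag{9}$$

**One epoch.** Substitute (7)–(9) into (6). The coefficient of $\mathbb E\mathcal D$ is $18\hat L\theta\eta-1$, and that of $\mathbb E\mathcal Z$ is $\hat L\theta^2/2-\theta/(4\eta)$. Both are nonpositive by (4). For the epoch average $x_0^+$ we get

$$\mathbb E\Phi(x_0^+)\le\frac{H+1}{\theta N}\Big(\Phi(x_0)+\frac\epsilon8+\frac{\epsilon\|x_0-x^*\|^2}{2\rho^2}\Big)+\frac{4\eta(H+1)B^2}Q+24\eta\Xi\zeta^2+\zeta R.$$

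Each of the last three terms is at most $\epsilon/36$, and $(H+1)/(\theta N)\le1/32$. With or without SC, $\epsilon\|x_0-x^*\|^2/\rho^2\le2\Delta(x_0)+\epsilon$. Consequently

$$\mathbb E\Delta(x_0^+)\le\frac{\Delta(x_0)}{16}+\frac\epsilon4.$$

The initial gap is at most $\beta R$, so the final expected gap is at most $\epsilon/2+4\epsilon/15<\epsilon$.

**Function evaluations.** Since $\Xi\le K$, we have $H,j_*=O(\Lambda)$. Minimality of $H$ gives $N\le64H/\theta$. Each level draws $NQ=O(\Lambda^3\beta^2\rho^2/\epsilon^2)$ copies per epoch in expectation. A copy uses $O(k\Lambda)$ values in expectation, and there are $O(\Lambda)$ levels and $O(\Lambda)$ epochs. □

### C. Proof of Theorem 2

Let $m_*$ be the largest power of two not exceeding $K/4$, and $J_*$ the smallest power of two not below $n$. Fix hub sets for all $m\le m_*$ and $J\le J_*$. Assign each covered node to one hub that covers it.

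**The root.** Let $o_m$ be the hub for $(m,1)$, and take $o=o_{m_*}$. Both $U_{m,1}$ and $U_{m_*,1}$ have mass at most $1/4$, so $o_m$ and $o$ cover a common node. Every node outside $U_{m,1}$ therefore has a route to $o$ with cost at most $3C/m$ and delay at most $3T/m$.

**The weights.** If $\gamma=2$, all weights are $1$. If $\gamma=1$, let $\omega_i$ be the minimum of $1$ and all values $m\sqrt J/K$ for which $i\in U_{m,J}$. Then

$$\Xi\le1+\sum_{m,J}\mu(U_{m,J})\frac K{m\sqrt J}=O(\Lambda^2).$$

For either value of $\gamma$,

$$\frac1n\sum_{i\in U_{m,J}}\omega_i\le\frac{m^2J}{K^2}.\tag{10}$$

**Lemma 2.** *Let $S$ be the sample of a level-$l$ poll, and let $m=\max\{1,2^{-l}m_*\}$. There is a tree containing $S$ and $o$ whose expected cost is $O(\Lambda C/m)$ and whose largest delay from $o$ has expectation $O(\Lambda T/m)$.*

*Proof.* For all powers of two $m'\le m$ and $J\le J_*$,

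$$\mathbb E|S\cap U_{m',J}|\le J(m'/m)^2.\tag{11}$$

If $m=1$, which includes $l=H$, this holds because $U_{1,J}$ is empty. Otherwise it follows from (10) and $2^lm\le K$.

Initially all nodes of $S$ are active. We run stages $J=J_*,J_*/2,\dots,1$ with the hubs for $(m,J)$. Among the active nodes assigned to the same hub, one stays active. The others are joined to it through the hub and become inactive. Each such route has cost at most $2C/(mJ)$ and delay at most $2T/m$. Active nodes in $U_{m,J}$ stay active.

After stage $J$, at most $J+|S\cap U_{m,J}|$ nodes are active. By (11), at most $4J$ are active before stage $J$ in expectation. Each stage thus has expected cost at most $8C/m$.

Finally, for each remaining active node $i$, take the largest $m'\le m$ with $i\notin U_{m',1}$. Join $i$ to $o$ with cost at most $3C/m'$ and delay at most $3T/m'$. At most one node has $m'=m$. A node with $m'<m$ lies in $U_{2m',1}$, so the expected number of these is at most $4(m'/m)^2$. The expected cost of the final routes is at most

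$$\frac{3C}m+\sum_{m'<m}\frac{12Cm'}{m^2}\le\frac{15C}m.$$

Likewise, the expected sum of their delays is at most $15T/m$.

There are $O(\Lambda)$ stages. In the union of all routes, take a tree of shortest-delay paths from $o$ to the nodes of $S$. It has the required cost and delay. □

A poll traverses its tree once in each direction. Level $l$ has $N2^{-l}\le Nm/m_*$ polls per epoch. By Lemma 2 and Theorem 1, their expected cost is

$$O(\Lambda CN/K)=O(\Lambda^2\sqrt\Xi\,C)=O(\Lambda^3C).$$

Run one after another, they take expected time $O(\Lambda^3T)$. Summing over $O(\Lambda)$ levels and $O(\Lambda)$ epochs proves the theorem. The final broadcast is no more expensive than one further poll. □

### D. Proof of Theorem 3

Fix an algorithm achieving $(C,T)$.

**Hard instances.** Let $\mathcal X$ be the ball of radius $R/2$ around the origin. An instance has $P$ chains of length $b$. It is specified by holder sets $A_{j,p}\subseteq V$ for $j\le P$ and $p\le b$, each of mass at least $\nu$. We require that the indices held by any one node belong to a single chain and have the same parity of $p$.

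Choose $Pb$ disjoint blocks of $k'=\lfloor k/(Pb)\rfloor$ coordinates. Let the vectors $v_{j,p}$ be independent and uniform on the unit spheres of these blocks. Put

$$a=\frac{\rho}{2\sqrt{Pb}},\qquad\delta=\frac a{6b},\qquad X_{j,0}(x)=a,\qquad X_{j,p}(x)=\langle v_{j,p},x\rangle.$$

The losses are noiseless:

$$f_i(x)=\frac\sigma2\|x\|^2+\sum_{(j,p):\,i\in A_{j,p}}\psi\big(X_{j,p-1}(x)-X_{j,p}(x)\big),$$

where $\psi(r)=\frac{\beta}{4\sqrt b}(|r|-2\delta)_+$ if $\gamma=1$, and $\psi(r)=\frac L8(|r|-2\delta)_+^2$ if $\gamma=2$.

The arguments of $\psi$ at one node have orthogonal gradients of norm at most $\sqrt2$. So the sum is $\beta/2$-Lipschitz if $\gamma=1$, and has an $L/2$-Lipschitz gradient if $\gamma=2$. It vanishes near $x^\circ=a\sum_{j,p}v_{j,p}$, which has norm $\rho/2$. The relations among the constants in Assumptions 2 and 3 now show that the instance has the required type.

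We have $f\ge0$ and $f(x^\circ)\le\epsilon/8$. Thus

$$\mathbb Ef(\hat x_i)\le9\epsilon/8\quad\text{for every }i.\tag{12}$$

If $|X_{j,b}(x)|<\delta$, the $b$ arguments in chain $j$ have average at least $2\delta+a/(2b)$. By Jensen's inequality, that chain contributes to $f(x)$ at least

$$\nu b\,\psi\Big(2\delta+\frac a{2b}\Big)\ge\frac{\nu\epsilon}{128}\Big(\frac K{b\sqrt P}\Big)^\gamma.\tag{13}$$

**Information flow.** A *schedule* lists the round, sender and receiver of each message sent by round $8T$. A *causal walk* is a possibly empty sequence of these messages, each sent by the receiver of the preceding one no earlier than its arrival. Node $i$ has *reached* $(j,p)$ by round $t$ if some causal walk visits $A_{j,1},\dots,A_{j,p}$ in order and ends at $i$ by round $t$.

**Lemma 3.** *For sufficiently large $k$, the following holds with probability at least $1/2$. The cost is at most $8C$, the time is at most $8T$, and $|X_{j,b}(\hat x_i)|<\delta$ whenever $i$ has not reached $(j,b)$ by round $8T$.*

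*Proof.* Fix a schedule, and define a simulated run through round $8T$ by three changes:

- Messages outside the schedule are discarded.
- A node stops if it attempts more than $8q(k)$ queries.
- In round $t$, the oracle at node $i$ omits the terms $(j,p)$ that $i$ has not reached by round $t$ according to the schedule.

By induction on rounds, the state of a simulated node depends only on the seed and on the vectors $v_{j,p}$ whose indices it has reached. This covers the presence or absence of a scheduled message, which depends only on its sender's state.

Each query point or output $x$ is therefore independent of every unreached vector $v$. Since $\|x\|\le R$, the spherical cap bound gives

$$\Pr\big(|\langle v,x\rangle|\ge\delta\big)\le2\exp\big(-k'\delta^2/(2R^2)\big).$$

The number of schedules does not depend on $k$, and $q(k)=e^{o(k)}$. For large $k$, a union bound shows that with probability at least $7/8$, all these inner products have absolute value below $\delta$ in all simulated runs.

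By Markov's inequality, the real cost, time and query count each exceed eight times their bound with probability at most $1/8$. Suppose none of these four failures occurs. Compare the real run with the simulation for its own schedule.

If a node holds an omitted term $(j,p)$, then $p\ge2$ and it has reached neither $(j,p)$ nor $(j,p-1)$. So that term vanishes in a neighborhood of each of its query points in that round. By induction, the two runs receive the same answers and coincide. This proves the claim about the outputs. □

**Separated sets.** Fix $J$. Let $d$ be the shortest-path metric with link lengths $Jw_e/C+\tau_e/T$. A path of length at most $r$ has cost at most $rC/J$ and delay at most $rT$.

**Lemma 4.** *Let $Y_1,Y_2,\dots$ be sets at pairwise distance at least $\lambda$, and put $\chi_j(i)=(\lambda/2-d(i,Y_j))_+$. Consider a schedule of cost at most $8C$. For at most $J/4$ indices $j$ is there a causal walk, ending by round $8T$, along which $\chi_j$ has total variation at least $40$.*

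*Proof.* For a link $e=\{i,i'\}$, write $c_j(e)=|\chi_j(i)-\chi_j(i')|$. We claim that $\sum_jc_j(e)\le d(i,i')$. At most one $\chi_j$ is positive at each node. If different functions $\chi_j$ and $\chi_{j'}$ are positive at $i$ and $i'$, the sum is

$$\lambda-d(i,Y_j)-d(i',Y_{j'})\le d(i,i').$$

Otherwise the claim holds because each $\chi_j$ is $1$-Lipschitz. It follows that

$$\sum_j\big(c_j(e)-\tau_e/T\big)_+\le Jw_e/C.$$

Summed over all messages, the right side is at most $8J$. A causal walk uses distinct messages and has total delay at most $8T$. So each index in the statement contributes at least $40-8=32$ to the summed left side. □

Put $J'=\lfloor(J+1)/2\rfloor$. Then $J/4\le J'/2$ and $(J+1)/3\le J'\le J$.

**The case $m<2^{14}$.** Take a maximal set of nodes at pairwise distance greater than $80$. Suppose it has at least $J+1$ elements. The open balls of radius $40$ around them are disjoint, so $J'$ of these balls have total mass at most $1/2$.

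Use the instance with $P=b=1$ whose holder set is the complement of those $J'$ balls. Apply Lemma 4 to their centers with $\lambda=80$. On the event of Lemma 3, at least half of the centers have not reached $(1,1)$. By (13) with $\nu=1/2$, the average of $\mathbb Ef(\hat x_i)$ over the centers is at least

$$\frac12\cdot\frac12\cdot\frac{\epsilon K}{256}\ge2\epsilon.$$

This contradicts (12). Hence at most $J$ hubs cover all nodes within distance $80\le c/m$.

**The case $m\ge2^{14}$.** Put $b=m/2^{13}\ge2$ and $\lambda=160/b$. Partition $V$ by repeating the following step. Choose a remaining node as center, and let $Z_r$ be the set of remaining nodes within distance $r\lambda$ of it. Take the least integer $r\ge0$ with $|Z_{r+1}|\le2|Z_r|$, so that $r\le\log_2n$. Remove $Z_{r+1}$ as a cluster, and call $Z_r$ its kernel.

The kernels are at pairwise distance greater than $\lambda$, and each contains at least half of its cluster. Every cluster has radius at most $\lambda\log_2(2n)\le c/m$.

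Order the kernels $S_1,S_2,\dots$ by decreasing size. Take the centers of the first $J$ as hubs, and let $U_{m,J}$ be the union of the other clusters. With $M=\sum_{j>J}\mu(S_j)$, we have $\mu(U_{m,J})\le2M$. It remains to bound $M$, and we may assume $M>0$.

Distribute the kernels cyclically among $J+1$ groups. The lightest group is $S_{J+1}\cup S_{2(J+1)}\cup\cdots$, whose mass is at least $\nu=M/(J+1)$. Form $J'$ disjoint pairs $(Y_j,Y_j')$ of groups. Use the instance with $P=J'$, where $A_{j,p}=Y_j$ for odd $p$ and $A_{j,p}=Y_j'$ for even $p$.

A walk that reaches $(j,b)$ passes between $Y_j$ and $Y_j'$ at least $b-1$ times. Along it, $\chi_j$ varies by at least $(b-1)\lambda/2\ge40$. By Lemmas 3 and 4, with probability at least $1/2$, the bound (13) applies at $\hat x_1$ to at least $J'/2$ chains. Together with (12), this gives

$$\frac{9\epsilon}8\ge\frac12\cdot\frac{J'}2\cdot\frac M{J+1}\cdot\frac\epsilon{128}\Big(\frac K{b\sqrt J}\Big)^\gamma\ge\frac{M\epsilon}{1536}\Big(\frac K{b\sqrt J}\Big)^\gamma.$$

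Since $3456\,b\le m-1$, we conclude that

$$\mu(U_{m,J})\le3456\Big(\frac{b\sqrt J}K\Big)^\gamma\le\Big(\frac{(m-1)\sqrt J}K\Big)^\gamma.$$

In both cases, each covered node has a path to a hub with cost at most $cC/(mJ)$ and delay at most $cT/m$. This is $\mathcal H(cC,cT)$. □
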